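\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}
\newtheorem{question}{Question}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\eps}{\epsilon}
\newcommand{\ma}{\mathbf{A}}
\newcommand{\mb}{\mathbf{B}}
\newcommand{\mm}{\mathbf{M}}
\newcommand{\id}{\mathbf{I}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\dist}{\mathcal{D}}
\newcommand{\bX}{\bar{X}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Cut}{\textsf{Cut}}
\newcommand{\Part}{\textsf{RandomPartition}}
\newcommand{\LD}{\textsf{ListDecode}}
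\newcommand{\Clus}{\textsf{Cluster}}

\title{List-Decodable Mean Estimation in Nearly-Linear Time\\ via Random Partitions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that an unknown $\alpha$-fraction of $n=\Omega(d/\alpha)$ points in $\R^d$ is sampled
from a distribution with covariance at most $\sigma^2\id$, and that an adversary supplies the
rest. Diakonikolas, Kane, Kongsgaard, Li and Tian showed how to find, in time
$O(n^{1+\eps_0}d)$, a list of $O(1/\alpha)$ vectors containing one within
$O(\sigma\log(1/\alpha)/\sqrt\alpha)$ of the mean. We give a short, self-contained proof of a
stronger statement: time $O(nd\log^4 n)$ suffices for the optimal error $O(\sigma/\sqrt\alpha)$.
We also recover their theorem on clustering bounded-covariance mixtures, without the logarithm
in the separation.

In place of their multifilter, we repeat a single operation: cut a set into disjoint slabs by a
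randomly shifted grid that is sparse near the median. The expected fraction of inliers lost in
a cut is bounded by a multiple of the drop in the square root of the set's size, so the losses
telescope.
\end{abstract}

\section{Introduction}

This paper revisits the almost-linear time algorithms of Diakonikolas, Kane, Kongsgaard, Li and
Tian \cite{DKKLT22} for two problems in high-dimensional statistics. We first recall the problems.

\paragraph{Clustering mixture models.}
Given samples from a mixture of $k$ distributions with distant means, one wants to group the
samples by component. The classical method \cite{VW04,AM05} projects onto the top $k$ principal
components, at a cost of about $ndk$ for $n$ points in $\R^d$.

\paragraph{List-decodable mean estimation.}
Here only an $\alpha$-fraction of the points, the \emph{inliers}, come from the distribution of
interest. For $\alpha\le\frac12$ its mean is not identifiable, so one asks for a short list
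containing a good estimate \cite{BBV08,CSV17}. Each component of a uniform mixture can play the
role of the inliers, with $\alpha=1/k$.

The achievement of \cite{DKKLT22} was to avoid the overhead of $k$, or $1/\alpha$, incurred by
principal component analysis. Their estimator consists of nine procedures, whose analysis takes
about twenty pages. It loses a factor $n^{\eps_0}$ in time and a factor $\log(1/\alpha)$ in error.

\begin{question}\label{q:main}
Does fast list-decodable mean estimation have a short proof, and can it avoid these two losses?
\end{question}

\subsection{Our results}

The answer to both parts of Question~\ref{q:main} is yes. As in \cite{DKKLT22}, the parameters
$\alpha$ and $\sigma$ are known to the algorithm.

\begin{theorem}[informal, see Theorem~\ref{thm:list}]\label{thm:inflist}
Let $\alpha\in(0,1)$, and let $\dist$ be a distribution on $\R^d$ with mean $\mu$ and covariance
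at most $\sigma^2\id$. Suppose that an $\alpha$-fraction of $n=\Omega(d/\alpha)$ given points are
independent samples from $\dist$. In time $O(nd\log^4 n)$ one can compute a list $L$ of at most
$8/\alpha$ vectors such that, with high probability,
\[\min_{\hat\mu\in L}\norm{\hat\mu-\mu}=O\left(\frac{\sigma}{\sqrt\alpha}\right).\]
\end{theorem}

This implies the main estimation theorem of \cite[Theorem 3]{DKKLT22}. Likewise,
Theorem~\ref{thm:list} implies its formal version \cite[Theorem 6]{DKKLT22}, including the
dependence on the failure probability, and needs no restriction on $\alpha$. The error and the
list size are optimal up to constants \cite{DKS18}.

\begin{theorem}[informal, see Theorem~\ref{thm:cluster}]\label{thm:infcluster}
Consider a uniform mixture of $k$ distributions on $\R^d$ with covariances at most $\sigma^2\id$,
whose means are at pairwise distance at least a large constant times $\sigma\sqrt k$. From
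$n=\Omega(dk)$ samples, one can label $99\%$ correctly, with high probability, in time
$\tO(n\max(k,d))$.
\end{theorem}

This implies \cite[Theorem 4]{DKKLT22}. The formal version allows unequal weights and outliers,
as does \cite[Corollary 9]{DKKLT22}. We do not revisit the sharper misclassification rates
derived there, from a black-box list, under stronger tail assumptions.

\subsection{Technical overview}

Take $\sigma=1$, and let $S$ be the set of inliers. The \emph{scatter} of a set is its covariance
matrix multiplied by its size. If a set has scatter of norm $O(n)$ and contains half of $S$, its
mean is within $O(1/\sqrt\alpha)$ of $\mu$. The task is to find such a set.

\subsubsection{The prior approach and its costs}

A multifilter \cite{DKS18,DKK20,DKKLT22} projects a candidate set onto a line and chooses between
two moves. It either deletes extreme points, or splits the set into two \emph{overlapping} parts,
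one of which is sure to keep nearly all of the inliers. Much of the work in \cite{DKKLT22} stems
from this design. Overlap duplicates points, so the algorithm must search for splits that do not
increase $\sum|T|^{1+\beta}$ over the candidate sets $T$. When the search fails, tail bounds at
many scales are combined to justify a separate deletion routine. The final list is too long and
needs geometric pruning.

\subsubsection{Our techniques}

\paragraph{One move, without overlap.}
We only require the inliers to stay together \emph{in expectation}. Center the projection $y$ at
its median, and cut the line at random places, with density $2|y|/r^2$ for $|y|<r$ and with
spacing $r$ further out. The scale $r$ is chosen so that the pieces have scatter at most
$\theta=O(n)$ along the line.

Follow the slab containing $\mu$. If $\mu$ projects near the median, the cut acts as a filter,
removing a point with probability proportional to $\min(y^2,r^2)$. If $\mu$ projects to a larger
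distance $b\le r$, inliers are lost at a rate linear in $b$, but the far half of the set is
removed at a rate quadratic in $b$. One calculation covers both situations. When the set $T$
shrinks to $T'$, the expected fraction of $S$ lost is at most
\[\frac{16}{\sqrt\theta}\,\E\Big[\sqrt{|T|}-\sqrt{|T'|}\Big].\]
Over any number of adaptively chosen cuts, this sums to at most $16\sqrt{n/\theta}$, a small
constant. Since the pieces are disjoint, a round of cuts takes nearly-linear time, and only
$O(1/\alpha)$ pieces can be large.

\paragraph{Choosing the directions.}
Here we keep the idea of \cite{DKKLT22}. We apply a power of the scatter matrix to a random
vector, and measure progress by the trace of a power. As in \cite{DKPP23}, one Gaussian vector
per round is enough. After $O(\log^2(nd))$ rounds, every piece is likely to have scatter $O(n)$
in all directions.

\subsection{Related work}

\paragraph{List-decodable learning and mixtures.}
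The first efficient list-decodable mean estimator is due to \cite{CSV17}. Optimal error was
reached in \cite{CMY20,DKKLT21}, with $\mathrm{poly}(1/\alpha)$ overheads in time. The
\textsf{SIFT} algorithm of \cite{DKKLT21} has a short analysis, but takes time
$\tO(n^2d/\alpha)$. Clustering under optimal separation, even with component-dependent scales,
is possible in polynomial time \cite{DKLP23}. We know of no earlier proof of the almost-linear
time theorem other than that of \cite{DKKLT22}.

\paragraph{Origins of the ingredients.}
Filtering at a random threshold appears in \cite{DKKLMS17}, and thresholding squared values is
familiar from Cheeger's inequality. Shifted grids on projections are used in hashing
\cite{DIIM04}. Disjoint splits are used for list-decodable covariance estimation in
\cite{DKLPP23}, and a variance threshold that grows as the set shrinks is used in
\cite{DKKLT21}. Our partition is a spectral analogue of the padded decompositions of metric
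spaces. Losses are charged to telescoping volume terms in that setting too \cite{FRT03}, and
\cite{CSV17} applies such decompositions to the output of a semidefinite program. Standard tools
are credited where they appear. What we believe to be new is the cut of Lemma~\ref{lem:cut}, and
its use in place of the whole multifilter.

\subsection{Organization}

Section~\ref{sec:prelim} fixes notation and proves two known tools. Section~\ref{sec:main} proves
Theorem~\ref{thm:inflist}, and Section~\ref{sec:cluster} proves Theorem~\ref{thm:infcluster}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

We write $\norm{\cdot}$ for the Euclidean and operator norms, $\preceq$ for the Loewner order,
and $x_+=\max(x,0)$. The notation $\tO$ hides factors polylogarithmic in $n$. Operations on real
numbers, including rounding, square roots, and drawing a uniform or Gaussian variable, have unit
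cost.

The input is $X_1,\dots,X_n\in\R^d$, with $n\ge2$. A nonempty set $T\subseteq[n]$ has mean and
scatter
\[\bX_T=\frac1{|T|}\sum_{i\in T}X_i,\qquad \mm_T=\sum_{i\in T}(X_i-\bX_T)(X_i-\bX_T)^\top.\]
We use the two usual formulas for a variance, the second being a sum over unordered pairs:
\begin{align}
v^\top\mm_Tv&=\min_{c\in\R}\sum_{i\in T}(\ip v{X_i}-c)^2,\label{eq:min}\\
|T|\,\mm_T&=\sum_{\{i,j\}\subseteq T}(X_i-X_j)(X_i-X_j)^\top.\label{eq:pairs}
\end{align}
By \eqref{eq:min}, $\mm_C\preceq\mm_T$ whenever $C\subseteq T$. Our condition on the inliers is
that of \cite[Assumption 1]{DKKLT22}, without its constraint on the size of $S$.

\begin{definition}[Regular pair]
A nonempty set $S\subseteq[n]$ and a vector $\mu\in\R^d$ form a \emph{regular pair} if
$\frac1{|S|}\sum_{i\in S}(X_i-\mu)(X_i-\mu)^\top\preceq\id$.
\end{definition}

\subsection{Technical tools}

\begin{fact}[\cite{JLT20}]\label{fact:trace}
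If $\mathbf 0\preceq\mb\preceq\ma$ and $q\ge1$ is an integer, then
$\Tr(\mb^{q+1})\le\Tr(\ma^q\mb)$.
\end{fact}
\begin{proof}
If $w$ is a unit eigenvector of $\mb$ with eigenvalue $\lambda$, Jensen's inequality gives
$w^\top\ma^qw\ge(w^\top\ma w)^q\ge\lambda^q$. Multiply by $\lambda$ and sum over an orthonormal
eigenbasis of $\mb$.
\end{proof}

The next lemma serves only to extract a regular pair from random samples. It is a form of
\cite[Proposition B.1]{CSV17}, and the proof is the barrier argument of \cite{BSS12}.

\begin{lemma}\label{lem:sample}
Let $Y_1,\dots,Y_m\in\R^d$ be independent with $\E Y_iY_i^\top\preceq\id$, and let
$\eta\in(0,1)$. With probability at least $1-e^{-\eta m/6}$, some $S\subseteq[m]$ with
$|S|\ge(1-\eta)m$ satisfies $\sum_{i\in S}Y_iY_i^\top\preceq\frac{4(d+m)}{\eta}\id$.
\end{lemma}
\begin{proof}
Let $h=4/\eta$. We maintain a matrix $\mb\succ\mathbf 0$ with $\Tr\mb^{-1}\le1/h$, starting from
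$hd\,\id$. At step $i$, put $\ma=\mb+h\id$, and accept $i$ into $S$ if
\[Y_i^\top\ma^{-1}Y_i+\frac{Y_i^\top\ma^{-2}Y_i}{h\Tr\ma^{-2}}<1.\]
The new $\mb$ is $\ma-Y_iY_i^\top$ on acceptance, and $\ma$ otherwise. Rejection clearly keeps the
invariant. On acceptance, $Y_i^\top\ma^{-1}Y_i<1$ gives positive definiteness, and by the
Sherman--Morrison formula
\[\Tr(\ma-Y_iY_i^\top)^{-1}=\Tr\ma^{-1}+\frac{Y_i^\top\ma^{-2}Y_i}{1-Y_i^\top\ma^{-1}Y_i}
\le\Tr\ma^{-1}+h\Tr\ma^{-2}\le\Tr(\ma-h\id)^{-1}\le\frac1h.\]
At the end, $h(d+m)\id-\sum_{i\in S}Y_iY_i^\top=\mb\succ\mathbf 0$. Given the past, the tested
quantity has expectation at most $2/h=\eta/2$, so by Markov's inequality each step rejects with
conditional probability at most $\eta/2$. A Chernoff bound finishes the proof.
\end{proof}

\section{Fast list decoding via random partitions}\label{sec:main}

Section~\ref{ssec:partition} builds the partition from a one-dimensional subroutine \Cut, which
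Section~\ref{ssec:cut} implements. Section~\ref{ssec:full} raises the success probability.

\subsection{Reducing \Part\ to \Cut}\label{ssec:partition}

A call $\Cut(T,v,\theta)$ returns a random labeling $\ell:\R^d\to\mathbb Z$. The \emph{children}
of $T$ are the nonempty classes obtained by grouping the indices $i\in T$ according to
$\ell(X_i)$.

\begin{lemma}\label{lem:cut}
Let $T\subseteq[n]$ be nonempty, let $v$ be a unit vector, and let $\theta\ge|T|$. The children
produced by $\Cut(T,v,\theta)$ can be computed in time $O(|T|(d+\log n))$, and the following hold.
\begin{enumerate}
\item[(a)] The children $C$ always satisfy $\sum_Cv^\top\mm_Cv\le\theta$.
\item[(b)] For every regular pair $(S,\mu)$, the set $T'=\{i\in T:\ell(X_i)=\ell(\mu)\}$, which is
a child or is empty, satisfies
\[\frac{\E\,|S\cap(T\setminus T')|}{|S|}\le\frac{16}{\sqrt\theta}\,
\E\Big[\sqrt{|T|}-\sqrt{|T'|}\Big].\]
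\end{enumerate}
\end{lemma}

Part (b) makes no assumption on how much of $S$ lies in $T$, so there is no invariant to
maintain. We call the parts of a partition \emph{cells}.

\begin{algorithm}[ht]
\caption{$\Part(\eta)$}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $X_1,\dots,X_n\in\R^d$ and $\eta\in(0,\frac12]$
\STATE \textbf{Output:} A partition of $[n]$
\STATE $\theta\gets(320/\eta)^2n$, \ $p\gets\lceil\log_2(5nd)\rceil$, \ $N\gets27p^2$
\STATE For each coordinate, sort the points and break the order at every gap larger than
$2\sqrt n$. Let $\cP_0$ be the common refinement of these $d$ partitions.
\FOR{$t=1,\dots,N$}
\FOR{$T\in\cP_{t-1}$}
\STATE Draw $g\sim\mathcal N(0,\id)$, let $u\gets\mm_T^pg$, and write $u=\norm u\,v$ with $v$ a
unit vector
\STATE Run $\Cut(T,v,\theta)$ and put the children of $T$ in $\cP_t$
\ENDFOR
\ENDFOR
\RETURN $\cP_N$
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:partition}
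$\Part(\eta)$ runs in time $O(nd\log^3(nd))$. For each regular pair $(S,\mu)$, with probability
at least $0.9$ its output has a cell $T$ that is \emph{good} for $(S,\mu)$, meaning that
\[|T\cap S|\ge(1-\eta)|S|\qquad\text{and}\qquad
\norm{\bX_T-\mu}\le\frac{1300}{\eta}\sqrt{\frac n{|S|}}.\]
\end{proposition}
\begin{proof}
We show that one cell keeps most of $S$ and that all cells have small scatter, and then combine
the two statements.

\textit{One cell keeps the inliers.} Regularity gives $\norm{X_i-\mu}\le\sqrt n$ for all $i\in S$,
so $S$ lies in a single cell $T_0$ of $\cP_0$. Let $T_t$ consist of the points of $T_{t-1}$ that
receive the same label as $\mu$ in round $t$, with $T_t=\emptyset$ if $T_{t-1}=\emptyset$. Apply
Lemma~\ref{lem:cut}(b) conditionally on the earlier rounds and on $v$, and sum over $t$:
\[\frac{\E\,|S\setminus T_N|}{|S|}\le\frac{16}{\sqrt\theta}\sum_{t=1}^N
\E\Big[\sqrt{|T_{t-1}|}-\sqrt{|T_t|}\Big]\le16\sqrt{\frac n\theta}=\frac\eta{20}.\]
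By Markov's inequality, $|T_N\cap S|\ge(1-\eta)|S|$ except with probability $\frac1{20}$.

\textit{All cells have small scatter.} Define
\[\Phi(T)=|T|\Tr(\mm_T^{2p+1}),\qquad\Phi_t=\sum_{T\in\cP_t}\Phi(T),\qquad
\Lambda=(4\theta)^{2p+1}.\]
Condition on $\cP_{t-1}$, fix a cell $T$ of it, and write $\mm=\mm_T$. For $i,j\in T$ let
$s_{ij}=\norm{\mm^p(X_i-X_j)}^2$ and $\xi_{ij}=\ip u{X_i-X_j}$, so that
$\xi_{ij}\sim\mathcal N(0,s_{ij})$. For nonempty $C\subseteq T$, Fact~\ref{fact:trace} and
\eqref{eq:pairs} give
\[\Phi(C)\le|C|\Tr(\mm^{2p}\mm_C)=\sum_{\{i,j\}\subseteq C}s_{ij},\]
with equality for $C=T$. Now use $s_{ij}\le(s_{ij}-\xi_{ij}^2)_++\xi_{ij}^2$, and note that
$\sum_{\{i,j\}\subseteq C}\xi_{ij}^2=|C|\,u^\top\mm_Cu$ by \eqref{eq:pairs}. Summing over the
children and applying Lemma~\ref{lem:cut}(a),
\[\sum_C\Phi(C)\le\sum_{\{i,j\}\subseteq T}(s_{ij}-\xi_{ij}^2)_++|T|\,\theta\norm u^2.\]
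The right side no longer involves the children. A standard Gaussian $\xi$ has
$\E(1-\xi^2)_+=\sqrt{2/(\pi e)}<\frac12$, and $\E\norm u^2=\Tr(\mm^{2p})$. Also, each eigenvalue
$\lambda$ of $\mm$ satisfies
$\theta\lambda^{2p}\le\frac14\max(\lambda,4\theta)^{2p+1}\le\frac14(\lambda^{2p+1}+\Lambda)$. Hence
\[\E\sum_C\Phi(C)\le\tfrac12\Phi(T)+|T|\,\theta\Tr(\mm^{2p})
\le\tfrac34\Phi(T)+\tfrac14|T|\,d\Lambda.\]
Summing over cells gives $\E\Phi_t\le\frac34\E\Phi_{t-1}+\frac14nd\Lambda$, and so
$\E\Phi_N\le(\frac34)^N\Phi_0+nd\Lambda$.

A cell $T\in\cP_0$ has width at most $2n^{3/2}$ in each coordinate, so
$\Tr\mm_T\le4n^4d\le4\theta\cdot2^{3p}$. Thus $\Phi_0\le2^{3p(2p+1)}n\Lambda\le2^{9p^2}n\Lambda$.
Since $(\frac34)^3<\frac12$, we get $\E\Phi_N\le2nd\Lambda$. A final cell with
$\norm{\mm_T}>8\theta$ would force $\Phi_N>2^{2p+1}\Lambda$. By Markov's inequality, this has
probability at most $nd/4^p\le\frac1{25}$.

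\textit{Accuracy.} With probability at least $1-\frac1{20}-\frac1{25}>0.9$, neither failure
occurs. Let $T=T_N$ and $A=T\cap S$, so that $|A|\ge|S|/2$. For each unit vector $w$, the triangle
inequality in $\R^A$ gives
\[\sqrt{|A|}\,|\ip w{\bX_T-\mu}|\le\Big(\sum_{i\in A}\ip w{X_i-\bX_T}^2\Big)^{1/2}
+\Big(\sum_{i\in A}\ip w{X_i-\mu}^2\Big)^{1/2}\le\sqrt{8\theta}+\sqrt{|S|}.\]
Therefore $\norm{\bX_T-\mu}\le4\sqrt{\theta/|S|}+\sqrt2\le\frac{1300}\eta\sqrt{n/|S|}$.

\textit{Runtime.} Sorting yields $\cP_0$ in time $O(nd\log n)$. Multiplying a vector by $\mm_T$
takes time $O(|T|d)$, without forming the matrix. The cells are disjoint, so each of the $27p^2$
rounds costs $O(ndp)$.
\end{proof}

\subsection{Implementation of \Cut}\label{ssec:cut}

\begin{algorithm}[ht]
\caption{$\Cut(T,v,\theta)$}
\begin{algorithmic}[1]
\STATE \textbf{Input:} Nonempty $T\subseteq[n]$, a unit vector $v$, and $\theta\ge|T|$
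\STATE \textbf{Output:} A labeling $\ell:\R^d\to\mathbb Z$
\STATE $m\gets$ a median of $(\ip v{X_i})_{i\in T}$, and $y_i\gets\ip v{X_i}-m$ for $i\in T$
\STATE \textbf{if} $\sum_{i\in T}y_i^2\le\theta$ \textbf{then return} the constant labeling
\STATE Find $r>0$ with $\sum_{i\in T}\min(y_i^2,r^2)=\theta$, and define $f(y)=y\min(|y|,r)$
\STATE Draw $U$ uniformly from $[0,1)$
\RETURN $\ell(x)=\big\lfloor U+f(\ip vx-m)/r^2\big\rfloor$
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Lemma~\ref{lem:cut}]
If the constant labeling is returned, then (a) follows from \eqref{eq:min}, and both sides of (b)
vanish. Otherwise, $\sum_i\min(y_i^2,r^2)$ is a continuous, piecewise linear function of $r^2$
that rises from $0$ to above $\theta$. So $r$ exists, and it is found by sorting the $|y_i|$ and
scanning. Sorting by label gives the children, which proves the time bound. Note that $f$ is odd,
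continuous and increasing, and that
\begin{equation}\label{eq:f}
\min(|f(y)|,r^2)=\min(y^2,r^2).
\end{equation}

\textit{Proof of (a).} The values of $y$ that receive a given label form an interval. Let $c$ be
the point of its closure nearest to $0$. For each $y$ in the interval, $c$ lies between $0$ and
$y$, so
\[|y-c|\le|y|\qquad\text{and}\qquad|y-c|\min(|y|,r)\le|f(y)-f(c)|\le r^2.\]
Together these give $|y-c|\le\min(|y|,r)$. By \eqref{eq:min},
$\sum_Cv^\top\mm_Cv\le\sum_{i\in T}\min(y_i^2,r^2)=\theta$.

\textit{Proof of (b).} Put $z=\ip v\mu-m$ and $b=\min(|z|,r)$, and let
\[D_i=\min\big(|f(y_i)-f(z)|,\,r^2\big),\qquad D=\frac1{|T|}\sum_{i\in T}D_i.\]
Since $U$ is uniform, each $i\in T$ lies outside $T'$ with probability exactly $D_i/r^2$.

We first bound $D$ from below. As $m$ is a median, at least half of the $i\in T$ have
$y_iz\le0$. For these, $|f(y_i)-f(z)|\ge|f(z)|$, so $D_i\ge b^2$ by \eqref{eq:f}. For all
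$i\in T$, the triangle inequality and \eqref{eq:f} give $\min(y_i^2,r^2)\le D_i+b^2$. Averaging
each of these two bounds over $T$,
\begin{equation}\label{eq:D}
b^2\le2D\qquad\text{and}\qquad1\le\frac\theta{|T|}\le D+b^2\le3D.
\end{equation}

Next we bound the contribution of the inliers. For $y\ne\pm r$ we have
$0\le f'(y)\le2\min(|y|,r)\le2b+2|y-z|$. Integrating from $z$ to $y_i$ gives
$D_i\le2b|e_i|+e_i^2$, where $e_i=\ip v{X_i-\mu}$. By regularity the average of $e_i^2$ over $S$
is at most $1$, and hence so is the average of $|e_i|$. Using \eqref{eq:D} twice,
\[\frac1{|S|}\sum_{i\in S\cap T}D_i\le2b+1\le(2\sqrt2+\sqrt3)\sqrt D
\le(2\sqrt6+3)\,D\sqrt{\frac{|T|}\theta}\le8D\sqrt{\frac{|T|}\theta}.\]
Divide by $r^2$ and use $D/r^2=\E[|T|-|T'|]/|T|$ to obtain
\[\frac{\E\,|S\cap(T\setminus T')|}{|S|}\le\frac8{\sqrt\theta}\,
\E\left[\frac{|T|-|T'|}{\sqrt{|T|}}\right]
\le\frac{16}{\sqrt\theta}\,\E\Big[\sqrt{|T|}-\sqrt{|T'|}\Big].\qedhere\]
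\end{proof}

\subsection{Full list-decoding algorithm}\label{ssec:full}

By Proposition~\ref{prop:partition}, the means of the at most $2/\alpha$ cells of size at least
$\alpha n/2$ already solve the problem with probability $0.9$. A vote among independent runs
raises this probability, while only doubling the bound on the list size.

\begin{algorithm}[ht]
\caption{$\LD(\alpha,\delta)$}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $X_1,\dots,X_n\in\R^d$, $\alpha\in(0,1]$, and $\delta\in(0,\frac12]$
\STATE \textbf{Output:} A list $L$ of candidate means
\STATE $R\gets\lceil4\ln(1/\delta)\rceil$, \ $\Delta\gets5200/\sqrt\alpha$, \ $L\gets\emptyset$
\STATE Run $\Part(\frac14)$ independently $R$ times. Create an unmarked vertex for each cell of
size at least $\alpha n/2$ in each run.
\STATE Call vertices $T,T'$ \emph{neighbors} if $|T\cap T'|\ge\alpha n/2$ and
$\norm{\bX_T-\bX_{T'}}\le2\Delta$. In particular, each vertex is its own neighbor.
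\FOR{each vertex $T$}
\STATE If $T$ has at least $R/2$ unmarked neighbors, mark them and add $\bX_T$ to $L$
\ENDFOR
\RETURN $L$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:list}
$\LD(\alpha,\delta)$ returns at most $4/\alpha$ vectors, in time
\[O\left(nd\log^3(nd)\log\frac1\delta+nd\log^2\frac1\delta\right).\]
If $(S,\mu)$ is a regular pair with $|S|\ge\alpha n$, then with probability at least $1-\delta$
one of them is within $3\Delta=O(1/\sqrt\alpha)$ of $\mu$.
\end{theorem}
\begin{proof}
There are at most $2R/\alpha$ vertices, and each addition to $L$ marks at least $R/2$ new ones.
So $|L|\le4/\alpha$.

By Proposition~\ref{prop:partition} and Hoeffding's inequality, at least $R/2$ runs have a good
cell, except with probability $e^{-0.32R}\le\delta$. A good cell holds three quarters of $S$ and
has mean within $\Delta$ of $\mu$, so the good cells are vertices and any two are neighbors. Some
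good cell gets marked: if none is marked when the loop first reaches one, then that step marks
them all. Hence $L$ contains the mean of a neighbor of a good cell, and this mean is within
$3\Delta$ of $\mu$.

For each pair of runs, bucket sorting the points by their two cells lists the at most $n$ nonempty
intersections, with their sizes, in time $O(n)$. Each calls for at most one distance computation.
So all the work after the $R$ runs takes time $O(R^2nd)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:inflist}]
Apply Lemma~\ref{lem:sample} with $\eta=\frac12$ to the vectors $(X_i-\mu)/\sigma$, as $i$ ranges
over the inliers. Except with probability $e^{-\alpha n/12}$, it gives a set $S$ with
$|S|\ge\alpha n/2$ such that $(S,\mu)$ is regular once all vectors are divided by
$4\sigma\sqrt{1+d/(\alpha n)}=O(\sigma)$. This event does not involve the other points. Run
$\LD(\alpha/2,1/n)$ on the rescaled data, and undo the scaling. The failure probability is at most
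$1/n+e^{-\alpha n/12}$, and the time is $O(nd\log^4n)$ because $d=O(n)$.
\end{proof}

\section{Clustering mixture models}\label{sec:cluster}

Let $X_1,\dots,X_n$ be independent samples from
$(1-\eps)\sum_{j\in[k]}\alpha_j\dist_j+\eps\dist_0$. Here $\dist_0$ is arbitrary,
$\eps\le\alpha/4$, and for $j\in[k]$ the component $\dist_j$ has weight $\alpha_j\ge\alpha$, mean
$\mu_j$, and covariance at most $\sigma^2\id$. Let $I_j$ be the set of indices drawn from
$\dist_j$, and let $n'=n-|I_0|$. The algorithm knows $k$, $\alpha$ and $\sigma$.

We replace each point by a consensus among the means of its cells, using the median trick of
\cite{NY83}. Most of each component then collapses into a small ball. We select $k$ balls
greedily, in the manner of \cite{CKMN01}.

\begin{algorithm}[ht]
\caption{$\Clus(k,\alpha,\sigma,\eps_1,\delta)$}
\begin{algorithmic}[1]
\STATE \textbf{Input:} The samples, $k$, $\alpha$, $\sigma$, an error rate $\eps_1\in(0,1)$, and
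$\delta\in(0,\frac12]$
\STATE \textbf{Output:} $k$ disjoint subsets of $[n]$
\STATE $\eta\gets\eps_1/50$, \ $R\gets\lceil23\ln(k/\delta)\rceil$, \
$\Delta\gets\frac{1300}\eta\sqrt{2/\alpha}$, \ $\rho\gets6\Delta$
\STATE Divide the data by $\sigma\sqrt{6(1+d/(\alpha n))/\eta}$. Run $\Part(\eta)$ independently
$R$ times, and keep the cells of size at least $\alpha n/2$.
\STATE For each $i$, list the means of the kept cells containing $i$. Let $Z_i$ be an entry within
$2\Delta$ of more than $R/2$ entries, and discard $i$ if there is none. Write
$B(z,s)=\{i:\norm{Z_i-z}\le s\}$.
\STATE Repeat $k$ times, or until no choice remains: among the $Z_i$ farther than $4\rho$ from
all earlier centers, choose a center $z$ maximizing $|B(z,\rho)|$.
\RETURN the sets $B(z,2\rho)$ for the centers $z$, padded with empty sets if necessary
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:cluster}
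Let $n=\Omega(d/\alpha)$, and suppose that the means $\mu_j$ are at pairwise distance at least a
sufficiently large constant times $\eps_1^{-3/2}\sigma/\sqrt\alpha$. With probability at least
$1-\delta-3ke^{-\Omega(\eps_1\alpha n)}$, the sets returned by \Clus\ can be ordered as
$C_1,\dots,C_k$ so that $\sum_{j\in[k]}|I_j\setminus C_j|\le\eps_1n'$. The runtime is
\[O\left(nd\log^3n\log\frac k\delta+\Big(nd+\frac d{\alpha^2}\Big)\log^2\frac k\delta\right).\]
\end{theorem}

Since $d/\alpha^2=O(n/\alpha)$, Theorem~\ref{thm:infcluster} is the case $\alpha=1/k$, $\eps=0$,
$\eps_1=0.01$, $\delta=1/n$.

\begin{proof}
We work in the rescaled coordinates, in which the means are more than $9\rho$ apart. By Chernoff
bounds, $|I_0|\le0.3\alpha n$ and $|I_j|\ge0.7\alpha n$ for all $j\in[k]$. Conditionally on these
index sets, Lemma~\ref{lem:sample} gives regular pairs $(S_j,\mu_j)$ with $S_j\subseteq I_j$ and
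$|S_j|\ge(1-\eta)|I_j|$. By Proposition~\ref{prop:partition} and Hoeffding's inequality, each of
these pairs has a good cell in at least $3R/4$ runs. A union bound shows that these events all
hold with the stated probability, and we assume that they do. Good cells for $(S_j,\mu_j)$ are
then large enough to be kept, and their means are within $\Delta$ of $\mu_j$.

\textit{Most of each component collapses.} Let the \emph{core} $K_j$ consist of the $i\in S_j$
that lie in a good cell for $(S_j,\mu_j)$ in more than $R/2$ runs. Any other point of $S_j$ is
missed by at least a third of these good cells, and each good cell misses at most $\eta|S_j|$
points of $S_j$. So $|S_j\setminus K_j|\le3\eta|S_j|$, and
\begin{equation}\label{eq:core}
|K_j|\ge(1-4\eta)|I_j|\ge2|I_0|.
\end{equation}
For $i\in K_j$ the vector $Z_i$ exists, since the mean of any such good cell containing $i$
qualifies. It is within $3\Delta$ of $\mu_j$, since two majorities of the runs intersect. Thus the
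$Z_i$ from one core are within $\rho$ of each other, and those from different cores are more than
$8\rho$ apart.

\textit{The greedy step loses little.} The output sets are disjoint because centers are more than
$4\rho$ apart. Say that a center $z$ \emph{captures} $K_j$ if $B(z,\rho)$ meets $K_j$. Then
$K_j\subseteq B(z,2\rho)$, and we name this set $C_j$. A center captures at most one core, and by
disjointness a core is captured at most once. Call a center \emph{spurious} if it captures no
core.

We assign to each uncaptured core $K_j$ a distinct spurious center $z$ with
$|B(z,\rho)|\ge|K_j|$. Say that a center \emph{blocks} $K_j$ if it is within $4\rho$ of some $Z_i$
with $i\in K_j$. A center blocks at most one core, and it blocks any core that it captures. By the
greedy rule, a center $z$ chosen when no earlier center blocks $K_j$ has $|B(z,\rho)|\ge|K_j|$. So
an uncaptured core that is blocked can take the first center that blocks it. If some cores are
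never blocked, then $k$ centers are chosen, each large enough for any such core. In that case
there are exactly as many spurious centers as uncaptured cores, so the never-blocked cores can
take the remaining spurious centers.

The assigned balls $B(z,\rho)$ are disjoint and meet no core. By \eqref{eq:core}, at least half
of each lies outside $I_0$, and hence in $\bigcup_{j\in[k]}(I_j\setminus K_j)$, a set of size at
most $4\eta n'$. So the uncaptured cores have total size at most $8\eta n'$. Naming the remaining
output sets arbitrarily, we get $\sum_j|I_j\setminus C_j|\le12\eta n'\le\eps_1n'$.

\textit{Runtime.} After the $R$ runs, finding all $Z_i$ costs $O(R^2nd)$. They take at most
$2R/\alpha$ distinct values. Computing the distances between these values, and then the centers
and the output, costs $O(R^2d/\alpha^2+n)$.
\end{proof}

\begin{remark}
\emph{The term $d/\alpha^2$ matters only when $1/\alpha>d$, and it can be replaced by
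$\alpha^{-2}\log(n/\delta)$. The greedy step uses only the distances between the distinct $Z_i$.
With probability $1-\delta$, a scaled random sign projection to $O(\log(n/\delta))$ dimensions
multiplies each of these distances by a factor in $[\frac12,1]$ \cite{Ach03}. After doubling the
separation, the proof applies unchanged to the projected points.}
\end{remark}

\end{document}
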